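# Balanced Cuts from a Single Blend: The Power Method with a Cauchy Start

Claude

*Autonomous unpublished manuscript*

## Abstract

An eigensolver that is stopped early returns a blend of eigenvectors, and this blend depends on the law of the random starting vector. We ask which law is best for graph partitioning. Suppose that a weighted graph on $n$ vertices has a cut of balance $\beta$ and conductance $\gamma$, where $\gamma\log(2/\beta)\le 1/200$. Start the lazy power method from independent Cauchy entries and stop it at a random time $O(1/\gamma)$. We show that, with probability at least $0.95$, the iterate has a sweep cut of balance at least $\beta/4$ and conductance $O(\sqrt{\gamma\log n\log(2/\beta)})$. For $\beta\ge10^{-4}$, one linear solve does the same. No recursion or reweighting is needed. On bounded-degree planar graphs, one early iterate gives a near-bisection with $O(\sqrt{n\log n})$ edges. For every other symmetric stable law, including the Gaussian, there are weighted graphs on which the entire Krylov space fails. Finally, no start with i.i.d. entries lets the power method improve the factor $\sqrt{\log n}$ by more than $O(\sqrt{\log\log n})$ on all weighted graphs.

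## 1 Introduction

Spectral partitioning computes a vector and cuts the graph at a threshold of its entries. Fairbanks, Sanders and Bader [FSB] emphasized that this vector need not be close to an eigenvector. On the ring of cliques, they showed that a few power iterations from a Gaussian start give a *blend* of eigenvectors that already separates the cliques.

An iteration that converges to a Fiedler vector forgets how it started. A blend does not, so the starting law becomes part of the partitioning algorithm. We ask whether a well-chosen law lets one blend do something that the Fiedler vector cannot, namely find a sparse cut that is also *balanced* whenever one exists. Section 2 shows that the Cauchy law does this. Section 3 treats planar graphs and then uses model problems to show what other laws cannot do.

We first fix notation. The graph has a symmetric nonnegative adjacency matrix $A$, with loops allowed, and positive degrees $d_u$. Put $P=D^{-1}A$, $L=I-P$ and $\pi_u=d_u/\sum_v d_v$. For a vertex set $U$, define

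$$\partial U=\sum_{u\in U,\,v\notin U}\pi_uP_{uv},\qquad \operatorname{bal}(U)=\min(\pi(U),\pi(\bar U)),\qquad \phi(U)=\frac{\partial U}{\operatorname{bal}(U)}.$$

The last two quantities are the *balance* and the *conductance*. A *sweep cut* of $x$ is a nonempty proper set of the form $\{u:x_u>\tau\}$. The inner product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|$ and the variance are taken with respect to $\pi$. The energy is

$$\mathcal E(x)=\langle x,Lx\rangle=\tfrac12\sum_{u,v}\pi_uP_{uv}(x_u-x_v)^2.$$

Transposes are written $x^\top$, and $|x|^2=x^\top x$.

The lazy power method is $x_t=W^t\xi$, where $W=(I+P)/2$. In the variable $D^{1/2}x$ this is the power method for $(I+\hat A)/2$, with $\hat A=D^{-1/2}AD^{-1/2}$. Normalizing and deflating the constant vector do not change sweep cuts, so we omit both. A *Cauchy start* is a vector $\xi$ of independent standard Cauchy variables.

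**Theorem 1 (Cheeger's inequality for arbitrary vectors [Mi]).** Every nonconstant $f$ has a sweep cut of conductance at most $\sqrt{2\mathcal E(f)/\operatorname{Var}f}$.

### 1.1 A Model Problem

All clusters in the ring of cliques have the same size. Consider instead two large clusters together with many small, weakly attached clusters, which we call *traps*. The power method averages the start over each cluster. An average of $m$ Gaussians has size $m^{-1/2}$, so the traps receive far larger values than the large clusters. What leaks from the traps can then scramble the order of all the other vertices. An average of Cauchy variables is again standard Cauchy, so a Cauchy start treats clusters of every size alike. Section 3.2 turns this picture into a proof.

### 1.2 Contributions

Theorem 2 shows that, while the random walk has not mixed, a typical iterate from a Cauchy start has a sparse sweep cut about as balanced as the unmixed part of the graph. It includes a pointwise solver tolerance.

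Corollary 1 gives the balanced-cut guarantee stated in the abstract. On connected unweighted graphs with $m$ edges it costs $O(\sqrt{\log n/\gamma})$ matrix–vector products. For constant balance it alternatively costs expected time $m\log n\,(\log\log n)^{O(1)}$. Theorem 3 gives near-bisections of planar graphs.

Theorem 4 shows, on weighted graphs, that the Cauchy law is the only symmetric stable law with such a guarantee. Theorem 5 shows, also on weighted graphs, that the factor $\sqrt{\log n}$ is nearly optimal for the power method among all i.i.d. starts.

### 1.3 Related Work

Early stopping is used for clustering by Lin and Cohen [LC]. It is analyzed with several Gaussian vectors and a spectral gap in [BGK, Ma]. We use one vector and assume no gap.

Earlier spectral algorithms for balanced cuts combine many diffusions. Spielman and Teng [ST1], Andersen, Chung and Lang [ACL], and Andersen and Peres [AP] repeatedly remove locally found cuts. For constant balance, [AP] obtains conductance $O(\sqrt{\gamma\log n})$ in time $\tilde O(m/\sqrt\gamma)$. Hanauer et al. [H+] diffuse a random vector but also remove unbalanced cuts as they go.

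Orecchia, Sachdeva and Vishnoi [OSV] obtain conductance $O(\sqrt\gamma)$ for constant balance in time $m\operatorname{polylog}n$. They use $O(\log n)$ rounds, each of which modifies the walk and applies a matrix exponential to $O(\log n)$ vectors. Their approximation is better than ours, as are those of flow-based methods. Our improvement is in cost: their $O(\log^2n)$ exponentials are replaced by one linear solve on the unmodified graph. We know of no earlier worst-case balance guarantee for a single iterate.

Guattery and Miller [GM] give bounded-degree planar graphs on which the median cut of the Fiedler vector of $D-A$ has $\Theta(n)$ edges. Spielman and Teng [ST2] obtain $O(\sqrt n)$ edges on such graphs by computing Fiedler vectors repeatedly.

Cauchy projections are a standard sketch of $\ell_1$ distances [In], and their signs are studied in [LSH]. Tracking a convex functional along a random walk goes back at least to Lovász and Simonovits [LS]. Our functional is built from Huber's loss [Hu].

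## 2 Blends from a Cauchy Start

Sweep cuts survive monotone transformations, so we may apply Theorem 1 to a clipped iterate rather than to the iterate itself. We treat two iterations together:

- the power method, with $M=W$ and $s=1/4$;
- inverse iteration, with $M=(I+sL)^{-1}$ and any $s>0$.

In both cases $M$ is stochastic and self-adjoint, has spectrum in $[0,1]$, and satisfies $I-M\preceq2sL$.

### 2.1 A Potential for Sweep Cuts

Let $\Phi(r)=r^2/2$ for $|r|\le1$ and $\Phi(r)=|r|-1/2$ otherwise. Its derivative $\Phi'$ clips $r$ to $[-1,1]$. Define

$$\mathcal I(x)=\min_c\sum_u\pi_u\Phi(x_u-c).$$

Choose a minimizer $c(x)$ and put $\hat x=\Phi'(x-c(x))$. Minimality gives $\langle\hat x,\mathbf 1\rangle=0$.

**Lemma 1.** If $y=Mx$, then $\mathcal I(x)-\mathcal I(y)\ge s\,\mathcal E(\hat y)$.

*Proof.* Since $\Phi$ is convex with 1-Lipschitz derivative,

$$\Phi(a)-\Phi(b)-\Phi'(b)(a-b)\ge\tfrac12(\Phi'(a)-\Phi'(b))^2.\tag{1}$$

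For $M=W$, take $a=x_v-c(x)$ and $b=y_u-c(y)$, and average with weights $\pi_uW_{uv}$. The linear term vanishes because $y=Wx$ and $\hat y$ has mean zero. Therefore

$$\mathcal I(x)-\mathcal I(y)\ge\tfrac14\sum_{u,v}\pi_uP_{uv}\big[(\hat x_v-\hat y_v)^2+(\hat x_v-\hat y_u)^2\big]\ge\tfrac14\mathcal E(\hat y).$$

For inverse iteration, take $a=x_u-c(x)$ and $b=y_u-c(y)$, and average with weights $\pi_u$. This gives $\mathcal I(x)-\mathcal I(y)\ge\langle\hat y,x-y\rangle=s\langle\hat y,Ly\rangle$. Finally, $(\hat y_u-\hat y_v)(y_u-y_v)\ge(\hat y_u-\hat y_v)^2$. ∎

### 2.2 Comparing the Potential with the Clipped Norm

For a general vector, $\mathcal I(x)$ can be arbitrarily larger than $\|\hat x\|^2$. For averages of a Cauchy start the ratio is only logarithmic, however small both quantities are. Below, $C_\zeta$ denotes constants depending only on $\zeta$.

**Lemma 2.** Let $K$ be a stochastic $n\times n$ matrix, let $\xi$ be a Cauchy start, and let $x=K\xi$. For $0<\zeta<1$, with probability at least $1-\zeta$,
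$$\mathcal I(x)\le C_\zeta\log n\,\|\hat x\|^2.$$

*Proof.* We may assume that the rows of $K$ are not all equal. Put $q(r)=\min(r^2,1)$ and $Q(r)=\min(r^2,|r|)$, and let $\operatorname{Av}$ denote averaging over $(u,v)\sim\pi\otimes\pi$. Since $\Phi\le Q$ and $\min(|x_u-x_v|,1)\le|\hat x_u|+|\hat x_v|$,

$$\mathcal I(x)\le\operatorname{Av}Q(x_u-x_v),\qquad\operatorname{Av}q(x_u-x_v)\le4\|\hat x\|^2.\tag{2}$$

Write $\xi_w=\sigma_wg_w$ with $\sigma_w=1/|g'_w|$, where all $g_w,g'_w$ are independent standard Gaussians. Given $\sigma$, the difference $x_u-x_v$ is a centered Gaussian with variance

$$r_{uv}^2=\sum_wa_w^2\sigma_w^2,\qquad a_w=|K_{uw}-K_{vw}|\le1,\qquad\sum_wa_w\le2.$$

Set $\epsilon=\zeta/5$, $R=2n/\epsilon$ and $Q_R=\min(Q,R)$.

*Step 1: a correlation inequality.* Fix $u,v$ and write $r=r_{uv}$. We claim that every bounded nonnegative function $Z(\sigma)$ that is nonincreasing in each coordinate satisfies

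$$\mathbb E[ZQ_R(r)]\le150(2+\log R)\,\mathbb E[Zq(r)].\tag{3}$$

As $Q_R(r)$ is a concave function of $r^2$ vanishing at zero, $Q_R(r)\le\sum_wQ_R(a_w\sigma_w)$. For $0<a\le1$, the bound $\Pr(a\sigma_w>z)\le a/z$ gives $\mathbb EQ_R(a\sigma_w)\le a(2+\log R)$. Also $\mathbb Eq(a\sigma_w)\ge\Pr(|g'_w|\le a)\ge a/3$.

The ratio $Q_R/q$ is nondecreasing on $(0,\infty)$. Fix all coordinates except $\sigma_w$, and apply Chebyshev's association inequality under the law of $\sigma_w$ reweighted by $q(a_w\sigma_w)$. This yields

$$\mathbb E[ZQ_R(a_w\sigma_w)]\le3(2+\log R)\,\mathbb E[Zq(a_w\sigma_w)].$$

Let $r_{(w)}$ be $r$ with the $w$th term omitted. The variable $\sigma_w^2$ has Laplace transform $e^{-\sqrt{2\lambda}}$, so $r$ is distributed as $(\sum_wa_w)\sigma_1$. Hence $\Pr(r_{(w)}\le1)\ge\Pr(|g'_1|\ge2)>1/25$. With $\sigma_w$ fixed, both $Z$ and $\mathbf 1\{r_{(w)}\le1\}$ are nonincreasing in the other coordinates. Harris's inequality gives

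$$\mathbb E[Zq(a_w\sigma_w)]\le25\,\mathbb E\big[Zq(a_w\sigma_w)\mathbf 1\{r_{(w)}\le1\}\big].$$

Finally, $\sum_wq(a_w\sigma_w)\mathbf 1\{r_{(w)}\le1\}\le2q(r)$. If $r\le1$, the sum is at most $r^2$. Otherwise it is either zero or at most $1+r_{(w)}^2\le2$ for some $w$. This proves (3).

*Step 2: comparing the scales.* Let $B=\operatorname{Av}q(r_{uv})>0$. The function $Z=1/B$ is nonincreasing in $\sigma$, and (3) extends to it by monotone convergence. Averaging (3) over pairs gives

$$\mathbb E\big[\operatorname{Av}Q_R(r_{uv})/B\big]\le150(2+\log R).$$

Except with probability $\epsilon$, we have $\max_w\sigma_w\le n/\epsilon$, so that $r_{uv}\le R$ for all pairs. By Markov's inequality, except with probability $2\epsilon$,

$$\operatorname{Av}Q(r_{uv})\le150\epsilon^{-1}(2+\log R)B.$$

*Step 3: restoring the Gaussians.* Condition on $\sigma$. Since $Q(gr)\le(1+g^2)Q(r)$, we have $\operatorname{Av}Q(x_u-x_v)\le2\epsilon^{-1}\operatorname{Av}Q(r_{uv})$ except with probability $\epsilon$.

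Each pair satisfies $q(x_u-x_v)\ge\epsilon^2q(r_{uv})$ except with probability $\epsilon$. So, except with probability $2\epsilon$, the failing pairs carry at most half of $B$, and $\operatorname{Av}q(x_u-x_v)\ge\epsilon^2B/2$. Combining these bounds with (2) proves the lemma. ∎

### 2.3 Rounding to a Balanced Cut

**Lemma 3.** Let $0<b<1/2$, $0<\delta\le1-2b$ and $\theta>0$. Suppose that the pairs with $|x_u-x_v|>\delta$ have $\pi\otimes\pi$-measure at least $4b(1-b)$, and that
$$\mathcal E(\hat x)\le\theta^2(\|\hat x\|^2+b).$$
Then every $y$ with $\|y-x\|_\infty\le\eta:=\frac\delta4\sqrt b\,\min(1,\theta)$ has a sweep cut of balance at least $b$ and conductance at most $18\theta/\delta$.

*Proof.* Translate both vectors so that $c(x)=0$. Let $a_-$ be the smallest number with $\pi(x\le a_-)\ge b$, and let $a_+$ be the largest with $\pi(x\ge a_+)\ge b$. The pairs with both values in $[a_-,a_+]$ have measure greater than $(1-2b)^2=1-4b(1-b)$. One of them therefore differs by more than $\delta$, and $a_+-a_->\delta$.

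Put $h_\pm=\Phi'(a_\pm)$. As $\hat x$ has mean zero, $0\ge(1-b)h_--b$, so $h_-\le2b$. Similarly $h_+\ge-2b$. If $h_+=1$ or $h_-=-1$, then $h_+-h_-\ge1-2b\ge\delta$. Otherwise $h_\pm=a_\pm$. In all cases $h_+-h_-\ge\delta$ and $[h_-,h_+]\subseteq[a_-,a_+]$.

Let $f$ be $x$ clipped to $[h_-,h_+]$, and let $\nu^2=\operatorname{Var}f$. Each endpoint is attained on mass at least $b$, so $\nu^2\ge b\delta^2/2$. Moreover $\|\hat x-f\|^2\le8b$, whence $\|\hat x\|\le\nu+\sqrt{8b}\le5\nu/\delta$. Thus

$$\mathcal E(f)\le\mathcal E(\hat x)\le27\theta^2\nu^2/\delta^2.$$

Let $f'$ be $y$ clipped to $[h_-+\eta,h_+-\eta]$. Then $\|f'-f\|_\infty\le\eta\le\min(1,\theta)\nu/2$. Consequently $\operatorname{Var}f'\ge\nu^2/4$ and $\sqrt{\mathcal E(f')}\le(\sqrt{27}+1)\theta\nu/\delta$. Every sweep cut of $f'$ is a sweep cut of $y$ that contains $\{x\ge a_+\}$ and avoids $\{x\le a_-\}$. Apply Theorem 1 to $f'$. ∎

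### 2.4 The Power Method and Inverse Iteration

We measure how far the walk is from mixing after $T$ steps by

$$\rho_T=(\pi\otimes\pi)\Big\{(u,v):\sum_w\big|(M^T)_{uw}-(M^T)_{vw}\big|\ge1\Big\}.$$

**Theorem 2 (Balanced sweep cuts of a blend).** Let $0<\zeta\le1/2$. Suppose that $0<\rho\le\rho_T$ for an integer $T\ge\zeta\log(2/\rho)$, and put
$$\psi=\sqrt{\frac{\log n\,\log(2/\rho)}{sT}}.$$
Let $\xi$ be a Cauchy start, and let $t$ be independent and uniform in $\{1,\dots,T\}$. With probability at least $1-\zeta$, every $y$ with
$$\|y-M^t\xi\|_\infty\le C_\zeta^{-1}\sqrt\rho\,\min(1,\psi)$$
has a sweep cut $U$ with
$$4\pi(U)\pi(\bar U)\ge(1-\zeta)\rho\qquad\text{and}\qquad\phi(U)\le C_\zeta\psi.$$

*Proof.* Write $x_t=M^t\xi$, $\mathcal I_t=\mathcal I(x_t)$, $\kappa=\rho\log n$ and $\delta=\zeta^2/4$. Each of the following events fails with probability at most $\zeta/4$.

1. $\mathcal I_0\le C_\zeta\log n$. This is Lemma 2 with $K=I$.
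2. $\mathcal I_t\le C_\zeta\log n\,\|\hat x_t\|^2$. This is Lemma 2 with $K=M^t$.
3. $\ell_t:=\log\frac{\mathcal I_{t-1}+\kappa}{\mathcal I_t+\kappa}\le\frac4{\zeta T}\log(1+\mathcal I_0/\kappa)$. Given $\xi$, the numbers $\ell_1,\dots,\ell_T$ are nonnegative by Lemma 1, and their sum is at most $\log(1+\mathcal I_0/\kappa)$.
4. The pairs with $|x_t(u)-x_t(v)|>\delta$ have measure at least $(1-\zeta)\rho$. The $\ell_1$ distance between two rows of $M^t$ is nonincreasing in $t$. So for each pair counted by $\rho_T$, the difference is Cauchy with scale at least 1, and it lies in $[-\delta,\delta]$ with probability at most $\delta$. Now use Markov's inequality.

Suppose that all four hold. Events 1 and 3 give $\ell_t\le C_\zeta\log(2/\rho)/T$, which is bounded in terms of $\zeta$. Hence $e^{\ell_t}-1\le C_\zeta\log(2/\rho)/T$. Lemma 1 and event 2 give

$$\mathcal E(\hat x_t)\le s^{-1}(e^{\ell_t}-1)(\mathcal I_t+\kappa)\le C_\zeta\psi^2(\|\hat x_t\|^2+\rho).$$

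Define $b<1/2$ by $4b(1-b)=(1-\zeta)\rho$. Then $b\ge\rho/8$ and $1-2b\ge\sqrt\zeta\ge\delta$. Event 4 allows us to apply Lemma 3 with $\theta=C_\zeta\psi$. ∎

**Corollary 1 (Balanced separators).** Suppose that some set has balance at least $\beta$ and conductance at most $\gamma$, where $\gamma>0$ and $\gamma\log(2/\beta)\le1/200$. Use either

- the power method with $T=\lfloor1/(100\gamma)\rfloor$, or
- inverse iteration with $T=\lceil\log(2/\beta)/10\rceil$ and $s=1/(400T\gamma)$.

For a Cauchy start and a uniform $t\in\{1,\dots,T\}$, with probability at least $0.95$ the vector $M^t\xi$ has a sweep cut $U$ with
$$\operatorname{bal}(U)\ge\beta/4,\qquad\phi(U)=O\big(\sqrt{\gamma\log n\log(2/\beta)}\big).$$

*Proof.* Let $S$ be the given set and $\beta'$ its balance. In both cases $sT\gamma\le1/400$, so

$$\langle\mathbf 1_S,(I-M^T)\mathbf 1_S\rangle\le2sT\,\partial S\le\beta'/200.$$

On each side of the cut, the vertices whose $T$-step walk ends on the other side with probability greater than $1/4$ have mass at most $\beta'/50$. Any two remaining vertices on opposite sides are counted by $\rho_T$. Hence $\rho_T\ge\rho:=1.92\beta(1-\beta)$.

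Apply Theorem 2 with $\zeta=1/20$. Its condition on $T$ holds because $\log(2/\rho)\le2\log(2/\beta)$. The balance bound follows from $0.95\rho\ge4(\beta/4)(1-\beta/4)$. ∎

**Remark (Cost).** The power method needs no knowledge of $\beta$, and inverse iteration has $T=1$ when $\beta\ge10^{-4}$.

On a connected unweighted graph we may assume $\beta,\gamma\ge n^{-2}$. The tolerance in Theorem 2 is then inverse polynomial, and $\|\xi\|_\infty\le100n$ with probability at least $0.99$. The monomial $z^t$ has an $\epsilon$-approximation on $[-1,1]$ of degree $\lceil\sqrt{2t\log(2/\epsilon)}\rceil$ [SV]. Therefore $O(\sqrt{\log n/\gamma})$ matrix–vector products and one sweep suffice.

Alternatively, the solver of [JS] solves a symmetric diagonally dominant system to relative error $\epsilon$ in expected time $m(\log\log n)^{O(1)}\log(1/\epsilon)$. This gives total expected time $m\log n\,(\log\log n)^{O(1)}\log(2/\beta)$.

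## 3 Model Problems

### 3.1 Planar Graphs

On planar graphs of bounded degree, the walk stays unmixed for a linear number of steps. This is much longer than conductance alone guarantees.

**Theorem 3 (Near-bisection from one iterate).** For each $0<\epsilon\le1/4$ there are $c,C>0$ with the following property. Let $G$ be a connected simple unweighted planar graph of maximum degree $\Delta$, and suppose that $T=\lfloor cn/\Delta\rfloor\ge1$. For a Cauchy start and a uniform $t\in\{1,\dots,T\}$, with probability at least $1-\epsilon$ the vector $W^t\xi$ has a sweep cut of balance at least $1/2-\epsilon$ with at most $C\sqrt{\Delta n\log n}$ edges.

*Proof.* We bound $\rho_T$ using the area argument of [ST2] and the smallest-disc argument of Har-Peled [HP]. By Koebe's theorem, represent the vertices by discs with disjoint interiors, centers $z_u$ and radii $r_u$, so that adjacent vertices have tangent discs. Put $\eta=\epsilon^2/2$, $d=\lceil\log_{10/9}(1/\eta)\rceil$ and $j=\lceil d/\eta\rceil$. Taking $c<\eta/10$ ensures that $\pi_u\le\Delta/n<\eta/10$.

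Given a set $X$ with $\pi(X)>\eta$, let $B(z,R)$ be a smallest disc whose centers carry at least a tenth of the mass of $X$. Then $R>0$. Nine discs of radius less than $R$ cover $B(z,2R)$, so that disc carries at most nine tenths.

Divide the region between the two circles into $j$ annuli of equal width, and choose one whose interior carries at most $\pi(X)/j$. Let $f$ equal 1 on the inner side of this annulus and 0 on the outer side, interpolating radially. Evaluate $f$ at the centers.

Every edge $uv$ with $f_u\ne f_v$ has an endpoint $w$ whose disc meets $B(z,3R)$ and for which $|f_u-f_v|\le2j\min(r_w,R)/R$. Indeed, say $z_u\in B(z,2R)$. Take $w=u$ if $r_u\ge R$, and take the larger disc otherwise. The disc of $w$ contains a disc of radius $\min(r_w,R)$ inside $B(z,5R)$. Comparing areas gives $\mathcal E(f)\le100j^2\Delta/n$.

Starting from the whole vertex set, split each $X$ of mass greater than $\eta$ into its parts with $f=1$ and $f=0$, and discard the rest. The depth is at most $d$. At most $d/\eta$ functions are used, and the discarded mass is at most $\eta$.

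Each function satisfies $\|f-W^Tf\|^2\le T\mathcal E(f)/2$. For small $c$, the vertices at which some function changes by more than $1/4$ therefore have mass at most $\eta$. All remaining pairs in different final parts are counted by $\rho_T$. Hence $\rho_T\ge1-5\eta$.

Apply Theorem 2 with $\zeta=\epsilon^2$. The resulting cut has $(1-2\operatorname{bal}(U))^2\le\zeta+5\eta\le4\epsilon^2$. Its conductance is $O_\epsilon(\sqrt{\Delta\log n/n})$, and the sum of the degrees is at most $6n$. ∎

### 3.2 Other Stable Starts

The symmetric $\alpha$-stable law has characteristic function $e^{-|z|^\alpha}$. It is Cauchy for $\alpha=1$ and Gaussian for $\alpha=2$. Its density is bounded and unimodal, and its tails are $O(z^{-\alpha})$.

The remaining graphs have all degrees equal to 1. Thus $P=A=\hat A$, and the scaling convention for the start is irrelevant. We use the Vapnik–Chervonenkis (VC) inequality in the following form. For $m$ independent points, the largest deviation of a count from its mean, over all half-lines, half-planes or axis-parallel rectangles, has expectation $O(\sqrt m)$.

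**Theorem 4 (Only the Cauchy index works).** Let $\alpha\in(0,2]\setminus\{1\}$. There are $c>0$ and arbitrarily large weighted graphs, each having a set of balance at least $1/3$ and conductance at most $n^{-c}$, with the following property. If $\xi$ has independent symmetric $\alpha$-stable entries, then with probability $1-o(1)$, simultaneously for all polynomials $p$, every sweep cut of $p(A)\xi$ with balance at least $n^{-c}$ has conductance at least $1/8$.

*Proof.* Let $k$ be a large integer, and put $\epsilon=k^{-2}$ and $\gamma=3/k$. Let $m$ be an even integer of order $k^{B}$, where $B=B(\alpha)$ is large. We take

$$A=(1-\gamma)\Pi+\gamma\mathbf 1\mathbf 1^\top/n,$$

where $\Pi$ is an orthogonal projection that fixes $\mathbf 1$ and has entries at least $-\gamma/n$. This matrix is stochastic, and every $p(A)\xi$ lies in $\operatorname{span}(\mathbf 1,\xi,\Pi\xi)$. Any set $S$ with $\Pi\mathbf 1_S=\mathbf 1_S$ has $\partial S\le\gamma$.

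Since $n$ will be polynomial in $k$, it suffices to find such a set of balance at least $1/3$ and to show that, with probability $1-o(1)$, all the sweep cuts satisfy

$$\partial U\ge\tfrac12\pi(U)\pi(\bar U)-O(1/k).\tag{4}$$

*Case $\alpha>1$.* There are $N=2mk$ core vertices $(\sigma,i,j)\in\{\pm1\}\times[m]\times[k]$ and $m$ traps. Define three kinds of vectors:

- $v_i$ equals 1 on trap $i$, $\epsilon$ on the $2k$ core vertices with middle index $i$, and 0 elsewhere.
- $w$ equals 1 on the core and $-2k\epsilon$ on the traps.
- $\chi$ equals $\sigma$ on the core and 0 on the traps.

They are mutually orthogonal. Let $\Pi$ project onto their span, which contains $\mathbf 1$ and the indicator of each side $\sigma=\pm1$ of the core. Since $|w|^2=N(1+2k^{-3})$, all entries of $\Pi$ are at least $-2/(kN)\ge-\gamma/n$. Entries of $A$ within a side are at least $(2-O(1/k))/N$.

Put $\eta_i=v_i^\top\xi$, $z=\chi^\top\xi/N$ and $\epsilon'=\epsilon/|v_i|^2\ge\epsilon/2$. On the core, $\Pi\xi=\text{const}+\epsilon'\eta_i+\sigma z$. A sweep cut therefore selects those core vertices for which

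$$\big(\xi(\sigma,i,j),\ \eta_i+\sigma z/\epsilon'\big)$$

lies in some half-plane, possibly empty or the whole plane.

For fixed $(\sigma,j)$, the points $(\xi(\sigma,i,j),\eta_i)$ are i.i.d. in $i$, with a law that does not depend on $(\sigma,j)$. Shifting the second coordinate by $a$ changes this law by $O(|a|)$ in total variation, because $\eta_i$ contains the independent value at trap $i$. The variable $z$ is stable with scale $N^{1/\alpha-1}$, so $|z|\le k^{-3}$ with probability $1-o(1)$.

By the VC inequality, with probability $1-o(1)$ every sweep cut contains the same fraction of both sides, up to $O(1/k)$. Counting the edges within the sides gives (4).

*Case $\alpha<1$.* The $n=2mk$ vertices $(\sigma,i)\in\{\pm1\}\times[mk]$ form $mk$ pairs. Call $m$ of the pairs special and the others the core. Let $f$ equal $1$ on half of the special pairs, $-1$ on the other half, and 0 on the core. Let $\chi=\sigma$ on the core and $\chi=0$ elsewhere, and put $f'=f+\epsilon\chi$. With $\Pi_0$ denoting averaging over each pair, define the orthogonal projection

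$$\Pi=\Pi_0-ff^\top/|f|^2+f'f'^\top/|f'|^2.$$

Entries of $\Pi-\Pi_0$ have absolute value at most $1/(kn)$. The projection fixes $\mathbf 1$ and the indicator of any union of core pairs. Half of the core pairs give the required set.

Put $Z=\epsilon f'^\top\xi/|f'|^2$. Up to an additive constant, every $p(A)\xi$ has the following form on the core:

$$x(\sigma,i)=a\,\xi(\sigma,i)+b\big(\xi(-\sigma,i)+2\sigma Z\big).$$

The variable $Z$ is stable with scale at least $\frac\epsilon2(2m)^{1/\alpha-1}$. Put $R=k^{2/\alpha}$, and call a core pair regular if both of its starting values lie in $[-R,R]$. With probability $1-o(1)$, all of the following hold:

- $|Z|>R^3$.
- All but a $1/k$ fraction of the core pairs are regular.
- The empirical law of their starting values is within $1/k$ of the product law on all axis-parallel rectangles.

We claim that, for any sweep cut $U$, the empirical law of $(\mathbf 1_U(+1,i),\mathbf 1_U(-1,i))$ is within $O(1/k)$ of a product law. This is trivial if $a=b=0$. Otherwise there are two cases.

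If $|a|\le R^2|b|$, then $x$ has the sign of $\sigma bZ$ on regular pairs. One of the two indicators is then constant on those pairs.

If $|a|>R^2|b|$, then $x/a$ is within $1/R$ of $\xi(\sigma,i)+2\sigma bZ/a$ on regular pairs. Outside an $O(1/k)$ fraction of pairs, each indicator is then a threshold function of its own starting value. This proves the claim.

Let $p_\pm$ be the parameters of the product law, and let $\bar p=\pi(U)+O(1/k)$ be their mean. Up to $O(1/k)$, the fraction of split pairs is $p_++p_--2p_+p_-\ge2\bar p(1-\bar p)$. Each pair is joined by weight $1/2-O(1/k)$, and (4) follows. ∎

**Remark.** These graphs have only the eigenvalues $1$, $1-\gamma$ and $0$, so the blend gap of [FSB] is as favorable as possible. Theorem 4 covers every eigensolver whose output lies in the Krylov space of its start, at every accuracy. On the same graphs, a Cauchy start finds balance $1/12$ and conductance $n^{-\Omega(1)}$.

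### 3.3 Arbitrary Independent Starts

Write $\operatorname{osc}y=\max y-\min y$. We need an elementary anti-concentration bound.

**Lemma 4.** Let $h\in\mathbb R^\ell$ be nondecreasing, with $\ell\ge2$ and $h_{j+1}-h_j\ge\epsilon$ for every odd $j<\ell$. Let $y$ be a uniformly random permutation of a fixed vector with oscillation $\omega$. For every real $z$,
$$\Pr\big(|h^\top y-z|<\epsilon\omega/4\big)=O(\log\ell/\ell).$$

*Proof.* Assume $\omega>0$. After changing signs if necessary, at least half of the entries are at most the midrange. Call these entries low. Order all entries but one largest entry at random, and insert that entry at a uniform position.

Advancing its position never decreases $h^\top y$. Passing a low entry at an odd step increases $h^\top y$ by at least $\epsilon\omega/2$. Any $r$ given slots contain no low entry with probability at most $2^{-r}$.

Take $r=\lceil2\log_2\ell\rceil$. Except with probability $1/\ell$, every $2r$ consecutive steps include such an increase. At most $2r$ positions then put $h^\top y$ in the given interval. ∎

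**Theorem 5 (The logarithm is nearly necessary).** There are $c>0$ and arbitrarily large weighted graphs, each having a set of balance at least $1/3$ and conductance $O(\log\log n/\log n)$, with the following property. Let $\xi$ have i.i.d. entries from any law, which may depend on the graph. With probability $1-o(1)$, every sweep cut $U$ of every iterate $W^t\xi$ satisfies
$$\partial U\ge c\operatorname{bal}(U)-o(1).$$
Both error terms are uniform over the law.

*Proof.* Let $k$ be large, and put $\gamma=1/k$, $K=k^4$, $\epsilon=K^{-3}$ and $\ell=2K+2$.

*The graph.* A graph $F$ has core $\{\pm1\}\times[K]$ and two traps. Let $h$ equal $1$ and $-1$ on the traps and $\epsilon(i-(K+1)/2)$ at $(\sigma,i)$. After sorting, $h$ satisfies the hypothesis of Lemma 4. Also $2\le|h|^2\le3$ and $\sum_j|h_j|\le3$.

Let $\chi=\sigma$ on the core and $\chi=0$ on the traps. Let $\Pi$ project onto the span of $h$ and the indicators of the two sides and of the trap set. Define

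$$A_F=(1-\gamma)\Pi+\gamma\mathbf 1\mathbf 1^\top/\ell-\gamma\chi\chi^\top/(4K).$$

The bound $|h_j|\le K^{-2}$ on the core shows that $A_F$ is stochastic, with entries at least $1/(2K)$ within each side. Its eigenvalues on $h$ and $\chi$ are $1-\gamma$ and $1-3\gamma/2$. It vanishes on the kernel of $\Pi$.

Let $H$ be a cubic expander on $N$ vertices, where $Bk\log k\le\log_2N\le2Bk\log k$ and $B$ is a large constant. Put

$$W_F=(3I+A_F)/4,\qquad W_H=(3I+P_H)/4,\qquad P=2W_F\otimes W_H-I.$$

This defines a weighted graph on $n=\ell N$ vertices with $W=W_F\otimes W_H$. Each side $\{\sigma\}\times[K]\times V(H)$ has balance at least $1/3$ and conductance at most $\gamma=O(\log\log n/\log n)$.

Off the diagonal, $P\ge\frac38(A_F\otimes I+I\otimes P_H)$. Each side therefore contains a Cartesian product of two graphs with constant spectral gap. If $U$ contains fractions $p_\pm$ of the two sides, then $\partial U\ge c'\sum_\pm p_\pm(1-p_\pm)$. It remains to prove that $|p_+-p_-|=o(1)$ uniformly over times and thresholds.

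*Times $t\le t_0=\frac14\log_2N$.* Exchanging the sides is an automorphism, so $\mathbb E(p_+-p_-)=0$ at each threshold. Color $H$ with at most $3\sqrt N$ colors so that vertices of the same color are more than $2t$ apart. For fixed $(\sigma,i)$, the values $x_t(\sigma,i,u)$ are independent as $u$ ranges over a color class.

The VC inequality gives $\mathbb E\sup_\tau|p_+-p_-|=O(N^{-1/4})$. The sum of this bound over $t\le t_0$ tends to zero.

*A criterion for later times.* On the fiber $F\times\{u\}$ we have $x_t=W_F^ty$, where

$$y=\sum_v(W_H^t)_{uv}\,\xi(\cdot,v)$$

has i.i.d. entries. If $\omega\ge\operatorname{osc}y$, then on the core of this fiber

$$x_t=\text{const}+(1-\gamma/4)^t\frac{h^\top y}{|h|^2}h+e,\qquad\|e\|_\infty\le(1-3\gamma/8)^t\sqrt\ell\,\omega.$$

Suppose that, for some $\kappa>0$,

$$|h^\top y|\ge\kappa\omega\qquad\text{and}\qquad e^{\gamma t/8}>6\sqrt\ell/(\kappa\epsilon).\tag{5}$$

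Then either $x_t$ is constant on the fiber, or it orders the core monotonically by the index $i$. In both cases, the numbers of vertices that a sweep cut takes from the two sides of this fiber differ by at most one.

*Times $t_0<t\le k^3$.* Take $\omega=\operatorname{osc}y$ and $\kappa=\epsilon/4$. The second condition in (5) holds when $B$ is large. By Lemma 4, a given fiber violates the first at some such time with probability $O(k^3\log K/K)=o(1)$. So, with probability $1-o(1)$, only an $o(1)$ fraction of the fibers ever violate it in this range.

*Times $t>k^3$.* Take $\omega=\max_v\operatorname{osc}\xi(\cdot,v)$. Condition on the multiset of starting values in each fiber, and apply Lemma 4 to a fiber attaining this maximum, with the other fibers fixed. With probability $1-o(1)$,

$$\Big|\sum_vh^\top\xi(\cdot,v)\Big|\ge\epsilon\omega/4.$$

Each summand has absolute value at most $3\omega$. Since $H$ is an expander and $\log N=O(k\log k)$, we have $\sum_v|(W_H^t)_{uv}-1/N|\le\epsilon/(24N)$ for all $t>k^3$. Hence (5) holds with $\kappa=\epsilon/(8N)$ for all these times and all fibers. ∎

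## 4 Conclusions

When an eigensolver is stopped early, its starting law can decide whether the output contains a balanced sparse cut. A Cauchy start gives such a cut from one iterate, under the hypotheses of Corollary 1. Every other symmetric stable start fails on some weighted graphs, at all accuracies.

For constant balance, the power method attains conductance $O(\sqrt{\gamma\log n})$. By Theorem 5, no i.i.d. start attains $o(\sqrt{\gamma\log n/\log\log n})$ on all weighted graphs. We have not closed this gap, and we do not know whether the factor $\sqrt{\log(2/\beta)}$ or the logarithm in Theorem 3 is necessary. The constants are not optimized, and we make no claim about practical performance.
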